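# A SHORT PROOF OF THE ERROR BOUND FOR EQUIPMENT REPLACEMENT UNDER TECHNOLOGICAL CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bean, Lohmann and Smith bounded the loss from solving an infinite horizon replacement problem, with both revenues and costs, through a suitably transformed finite horizon problem. We prove their theorem by one chain of inequalities, with no lemmas and no case analysis. The hypotheses are those of their proof: a no speculative motive assumption, which we need only in a weaker form, and a condition on the life of the existing asset that they use tacitly. Small examples show that neither hypothesis can be dropped and that the bound is attained.

## 1. Introduction

The owner of a machine must decide whether to keep it or replace it. The answer depends on all the machines that will be offered later, but forecasts are available for only a few years. One therefore plans through some horizon $T$ and asks how much is lost by doing so.

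Sethi and Chand [1979] gave conditions under which a finite horizon determines the optimal first replacement exactly. For lot sizing, Lee and Denardo [1986] and Chen and Lee [1995] bounded the loss at a prescribed horizon. Bean, Lohmann and Smith [1994], hereafter BLS, obtained such a bound for replacement problems with cash flows of both signs. Their Theorem 1 is the subject of this paper.

The BLS proof, the only one we know, rests on three lemmas. The first says that a transformation of the cash flows preserves optimal strategies. The second says that the transformed values beyond $T$ are nonpositive. The third uses a tie-breaking rule to show that the finite horizon optimum retires its last asset no later than the infinite horizon optimum retires the corresponding one. BLS then splice the two solutions together with a bridging asset, estimate the resulting strategy, and undo the transformation.

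We avoid comparing the two retirement dates. The no speculative motive assumption makes the adjusted value of the future a nondecreasing function of the date at which it starts. The loss is therefore at most the increase of this function from $T$ to $T+\bar n$, where $\bar n$ is the longest life of a new asset. One asset spans that whole interval, so its transformed cost bounds the increase.

The model, the transformation and the bound belong to BLS, as does the comparison of the finite horizon optimum with an initial segment of the infinite horizon optimum. Treating such a transformation as a potential difference is familiar from shortest paths (Edmonds and Karp [1972]) and reward shaping (Ng, Harada and Russell [1999]). Bounding a loss by the oscillation of a neglected terminal value is standard in dynamic programming; see, for example, Scherrer [2012]. Our contribution is to bound that oscillation at the two fixed dates $T$ and $T+\bar n$. The proof invokes no result from these papers.

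Section 2 sets up the model. Section 3 states and proves the theorem. Section 4 gives examples, and Section 5 is a summary.

## 2. Problem Statement

Periods are numbered $1,2,\ldots$, and *time* $t$ is the beginning of period $t$. The discount factor is $d\in(0,1)$. The *challengers* $j=1,\ldots,m$ can be installed at any time and have physical lives $\bar n^j\ge1$. Put $\bar n=\max_{1\le j\le m}\bar n^j$. The *defender* $j=0$ is available only at time 1 and has remaining life $\bar n^0$. If there is no defender, put $\bar n^0=0$.

A *scenario* $\{j,t,n\}$, with $1\le n\le\bar n^j$, installs asset $j$ at time $t$ and retires it at time $t+n$. Its present value at time 1 is a real number $p_n^j(t)$ of either sign, which BLS write as $\alpha_n(t)b_n^j(t)$. A *plan* is a finite or infinite string of scenarios, each starting when its predecessor ends. The value $P(y)$ of a plan $y$ is the sum of the values of its scenarios. The empty plan has value zero.

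Let $V(t,\tau)$ be the best value of a plan covering exactly the periods $t,\ldots,\tau$, and let $V(t,\infty)$ be the best value of an infinite plan starting at time $t$. As in BLS, discounting is taken to be strong enough that $V(t,\infty)$ is finite, is attained, and equals $\lim_{\tau\to\infty}V(t,\tau)$.

Any plan $y$ from time $t$ to time $s$ can be continued optimally from $s$, so

$$V(t,\infty)\ \ge\ P(y)+V(s,\infty). \tag{1}$$

Equality holds if $y$ is an initial segment of an optimal infinite plan from $t$, since otherwise the rest of that plan could be improved.

## 3. Error Bounded Horizon Times

Fix a horizon $T\ge1$. We first recall the BLS transformation.

**Definition:** The *equivalent annual value* of $\{j,t,n\}$ is $\gamma_n^j(t)=p_n^j(t)\big/\sum_{u=t}^{t+n-1}d^{u-1}$. For $u\ge T$, let $\gamma^*(u)$ be the largest equivalent annual value of a scenario installed at one of the times $T,\ldots,u$.

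The *transformed problem* charges $\gamma^*(u)$ for service in each period $u\ge T$. Its values are marked with a tilde. The charges accumulated before time $t$ have present value

$$G(t)=\sum_{u=T}^{t-1}d^{u-1}\gamma^*(u),$$

which is zero for $t\le T$. Thus a plan $y$ from time $t$ to time $s$ has transformed value

$$\tilde P(y)=P(y)-G(s)+G(t). \tag{2}$$

**Definition:** $W(t)=V(t,\infty)+G(t)$.

By (2), a plan $y$ from a time $t\le T$ to a time $s$ satisfies

$$P(y)+V(s,\infty)=\tilde P(y)+W(s). \tag{3}$$

A *$T$ horizon plan* starts at time 1 and stops at its first retirement at or after time $T$. For $T=1$ it is the empty plan. Two such plans enter the theorem:

- $y'$ maximizes $\tilde P$ among $T$ horizon plans, and ends at time $T+n'(T)$. BLS break ties by the smallest $n'(T)$, but any choice will do here.
- $y^*$ is the $T$ horizon plan with which an optimal infinite plan begins, and ends at time $T+n^*(T)$.

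**Definition:** $\epsilon(T)=\max\{-\tilde p_n^j(t):\ \{j,t,n\}\text{ is a scenario},\ T\le t,\ t+n\le T+\bar n\}$.

The substantive hypothesis is that there is no speculative motive beyond the horizon.

**Assumption 1:** $W(t)$ is nondecreasing for $t\ge T$.

BLS assume that $\tilde V(t,\tau)\le\tilde V(t',\tau)$ whenever $T\le t\le t'<\tau$. By (2), their inequality reads $V(t,\tau)+G(t)\le V(t',\tau)+G(t')$. Letting $\tau\to\infty$ gives $W(t)\le W(t')$, so their assumption implies ours.

We also need $n^*(T)\le\bar n$. This holds automatically unless the defender can still serve in period $T+\bar n$. BLS use it without comment when they bound the cost of their bridging asset, which is retired at time $T+n^*(T)$, by $\epsilon(T)$. Example 4 shows that the theorem is false without it.

**Theorem 1 (Bean, Lohmann and Smith):** Under Assumption 1, with $n^*(T)\le\bar n$,

$$V(1,\infty)-\big[V(1,T+n'(T)-1)+V(T+n'(T),\infty)\big]\ \le\ \epsilon(T).$$

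**Proof:** Write $s'=T+n'(T)$ and $s^*=T+n^*(T)$. Let $z$ install a longest-lived challenger at time $T$ and keep it for $\bar n$ periods. By (1) and (3),

$$W(T)=V(T,\infty)\ \ge\ \tilde P(z)+W(T+\bar n). \tag{4}$$

Since $V(1,\infty)=P(y^*)+V(s^*,\infty)$ and $V(1,s'-1)\ge P(y')$, the left side of the theorem is at most

$$
\begin{aligned}
&[P(y^*)+V(s^*,\infty)]-[P(y')+V(s',\infty)]\\
&\qquad=[\tilde P(y^*)+W(s^*)]-[\tilde P(y')+W(s')] &&\text{by (3)}\\
&\qquad\le W(s^*)-W(s') &&\text{since } y' \text{ maximizes } \tilde P\\
&\qquad\le W(T+\bar n)-W(T) &&\text{by Assumption 1, as } s^*\le T+\bar n,\ s'\ge T\\
&\qquad\le-\tilde P(z)\ \le\ \epsilon(T) &&\text{by (4) and the definition of } \epsilon(T).\quad\blacksquare
\end{aligned}
$$

The chain shows that $y'$ itself, continued optimally, is within $\epsilon(T)$ of the infinite horizon optimum. So any $T$ at which the hypotheses hold and $\epsilon(T)\le\epsilon$ is an error bounded horizon time $H_\epsilon$ in the sense of BLS.

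The proof uses no property of the numbers $\gamma^*(u)$, and so it applies to any schedule of charges satisfying Assumption 1. It is also unchanged if, as in BLS, the defender is excluded after time 1 by unattractive cash flows rather than by rule. Finally, $z$ need not consist of a single asset.

**Corollary 1:** Under Assumption 1 alone, the left side of Theorem 1 is at most $-\tilde V(T,T+N-1)$ for every integer $N\ge n^*(T)$. The choice $N=\max\{\bar n-1,\ \bar n^0+1-T\}$ is always allowed.

**Proof:** Repeat the proof with $N$ in place of $\bar n$, taking $z$ to be a best plan from time $T$ to time $T+N$, and stop at $-\tilde P(z)$. For the second assertion, a challenger installed before $T$ is retired by time $T+\bar n-1$, and the defender by time $\bar n^0+1$. ∎

## 4. Examples

In each example $T=2$, $d=1/2$, and there is one challenger, whose values we write as $p_n(t)$. Only Example 4 has a defender. The *error* is the left side of Theorem 1.

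**Example 1 (the bound is attained).** Let $\bar n=2$, $p_2(1)=-2$ and $p_1(2)=p_2(2)=-3$, with all other values zero. Then $\gamma^*(2)=-4$ and $\gamma^*(u)=0$ for $u\ge3$. Hence $\tilde p_1(2)=\tilde p_2(2)=-1$ and all other transformed values are zero. Both forms of Assumption 1 hold, and $\epsilon(2)=1$. The two $T$ horizon plans tie, and the BLS rule gives $n'(2)=0$. The error is $-2-(-3)=1$.

**Example 2 (Assumption 1 is strictly weaker than the BLS form).** Let $\bar n=2$, with equivalent annual value $-2$ for every one-period scenario and $-1$ for every two-period scenario. Then $W$ is constant from time 2 on. The BLS form fails, because three periods cannot be covered by two-period scenarios, so that $\tilde V(2,5)=0>\tilde V(3,5)$. Here $\epsilon(2)=1/2$, while Corollary 1 with $N=2$ gives the bound zero.

**Example 3 (Assumption 1 cannot be dropped).** Let $\bar n=3$ and $p_1(1)=p_2(1)=-1$. Give the value $-2$ to each scenario that is installed at time 4 or 5 and serves in period 5. All other values are zero. Then $G\equiv0$, $\epsilon(2)=0$, and $W(3)=0>W(4)=-2$. The plan $y'$ ends at time 4, and its best continuation has value $-2$. Replacing at times 3 and 6 instead gives the optimal value $-1$. The error is 1.

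**Example 4 (the condition $n^*(T)\le\bar n$ cannot be dropped).** Let $\bar n=1$ and $p_1(3)=-2$, with all other challenger values zero. Let the defender have value $-1$ whether it is kept for one, two or three periods, with $\bar n^0=3$. Then $G\equiv0$, both forms of Assumption 1 hold, and $\epsilon(2)=0$. The plan $y'$ uses the challenger in period 1, and its continuation has value $-2$. The optimal plan keeps the defender through period 3 and has value $-1$. Thus $n^*(2)=2$ and the error is 1.

**Example 5 ($y'$ must be optimal for the transformed problem, as in the BLS proof).** Let $\bar n=2$. Give every scenario equivalent annual value $-4$, except that $p_2(1)=-5$. All transformed values from time 2 on are zero, so both forms of Assumption 1 hold and $\epsilon(2)=0$. Maximizing $P$ instead of $\tilde P$ would select the one-period plan, since $-4>-5$. The error would then be $-7-(-8)=1$.

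## 5. Summary

Under the no speculative motive assumption, and provided that $n^*(T)\le\bar n$, the BLS bound follows from two observations. The loss from truncation is at most the increase of the monotone function $W$ over $[T,T+\bar n]$. That increase is at most the transformed cost of one asset serving throughout the interval. Replacing this asset by a best plan over a long enough interval gives a bound that needs no condition on the defender.
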